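# EQUILIBRIUM REGRET IN PATIENT BANDIT GAMES WITH BACKGROUND INFORMATION

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a discrete-time game of strategic experimentation with a safe and a risky arm, observable actions and outcomes, public randomization and free background information. Risky payoffs come from a one-parameter exponential family. The prior gives the mean payoff a finite variance and has a bounded density that is continuous and positive where the arms break even. We show that, as players become patient, the set of subgame perfect equilibrium regrets, divided by the logarithm of the effective horizon, converges to an explicit convex set. Prior and payoff process enter this set only through one scale factor for each safe payoff. If safe payoffs are equal, the set stretches from efficiency to autarky, and sufficiently patient players can implement the efficient policy exactly. If safe payoffs are pairwise distinct, the set is a single point, and the ratio of total equilibrium regret to efficient regret tends to one in every equilibrium.

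KEYWORDS: Strategic Experimentation, Two-Armed Bandit, Folk Theorem, Bayesian Regret.

*JEL* CLASSIFICATION NUMBERS: C73, D83.

# Introduction

We determine what patient players can achieve in the subgame perfect equilibria of a two-armed bandit game with background information when the quality of the risky arm is continuously distributed.

Our starting point is Keller and Rady (2010, 2020), who build on Bolton and Harris (1999, 2000). In continuous time and without discounting, a separability condition lets them divide the Bellman equation by the rate at which information arrives. Markov equilibrium *strategies* then turn out not to depend on the payoff-generating process. Equilibrium *payoffs* do depend on it, and are left as solutions to functional equations. Non-Markovian equilibria, discounting and discrete time lie outside their analysis.

We show that, with a regular continuous prior on a one-parameter exponential family, the invariance extends asymptotically to payoffs, and to all equilibria of the discounted game with a fixed period length. Payoffs are measured by regret, the expected discounted shortfall from full information. With discount factor $\delta$, equilibrium regret is of order $\log T$, where $T=1/(1-\delta)$. Theorem 1 gives the limit of the whole set of equilibrium regret vectors on this scale. Up to scale factors, the limit is the same for Brownian, Poisson and Bernoulli payoffs.

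Two cases stand out. When all players have the same safe payoff, the limit consists of the feasible and individually rational losses of a static Gaussian game. The efficient policy is then exactly an equilibrium outcome for $\delta$ near one (Theorem 2), while the worst equilibrium asymptotically wastes the entire gain from observing others. When safe payoffs are pairwise distinct, however close they are, all equilibria have the same regrets to leading order, and these are efficient to leading order. Each player then does as well as a single agent for whom the players with worse safe arms are additional background information.

The reason for the invariance is that regret accumulates on the rare histories along which the two arms stay statistically indistinguishable. Along them the standardized posterior mean averages out to a normal distribution, whatever the players do. The main difficulty lies in making punishments credible. Players cannot hide their results, the stakes vanish as learning proceeds, and incentives must be provided at arbitrarily late dates.

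The closest work on non-Markovian equilibria is Hörner, Klein and Rady (2022). For two states of the world and no background information, they find the best and worst average payoffs as the period length vanishes. We borrow from them, and from Abreu (1986), the device of a symmetric punishment that ends by public lottery. Our limit is taken in patience, the state is continuous, and we obtain all regret vectors. Folk theorems for stochastic games such as Dutta (1995) concern average payoffs, which here collapse to the full-information payoff.

That a smooth prior concentrates Bayesian regret near the break-even point goes back at least to Lai (1987), who treats a single agent without background information. Brânzei and Peres (2019) study discrete-time games with general priors and private payoffs. Barnea, Schlisselberg and Mansour (2026) sustain collaboration by the threat of withholding observations. Heterogeneous players appear in Das, Klein and Schmid (2020), for Markov equilibria with two states, and in Jung, Kannan and Lutz (2020), where a free rider exploits the learning algorithms of agents with other preferences.

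We begin with the model and the results, and then give examples. Next we prove an asymptotic form of separability. We use it to solve the cooperative problem, to construct equilibria among equal players, and finally to treat unequal ones. Some remarks on the scope of the results close the paper.

## 1 Patient Bandits

There are $N\ge1$ players and periods $t=0,1,2,\dots$ In each period, player $n$ chooses the safe arm ($k_{n,t}=0$), which pays a known amount $s_n$, or the risky arm ($k_{n,t}=1$). Let $K_t=\sum_nk_{n,t}$.

It is convenient to cut all observations from one process $(X_j)_{j\in\mathbb J}$ with $X_0=0$. Given a parameter $\theta$ in an open interval $\Theta$, this is a random walk if $\mathbb J=\{0,1,\dots\}$ and a Lévy process if $\mathbb J=[0,\infty)$. The likelihood of its path up to $j$ is proportional to
$$\exp\{\theta X_j-j\kappa(\theta)\},\qquad \kappa''>0,$$
so the mean payoff of the risky arm is $\mu=\kappa'(\theta)$.

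In each period a background signal reveals the next $k_0$ units of the process, where $0<k_0\in\mathbb J$. Each player on the risky arm receives the increment over one further unit. *Information time* therefore evolves as $j_{t+1}=j_t+k_0+K_t$, starting from zero. Actions and outcomes are public. Players may randomize, and there is a public lottery at the start of each period.

**Assumption.** Each $s_n$ equals $\kappa'(\theta_n)$ for some $\theta_n\in\Theta$. The common prior for $\theta$ has a bounded density $g$ that is continuous and positive at each $\theta_n$, and $E[\mu^2]<\infty$.

The state $\pi=(j,X_j)$ determines the posterior. We discard the null set of states at which the posterior does not exist or gives $\mu$ infinite variance. *Equilibrium* means subgame perfect equilibrium of the resulting stochastic game. Player $n$ maximizes her discounted payoff or, equivalently, minimizes her regret
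$$R_n=E\sum_{t\ge0}\delta^t\big[\max\{s_n,\mu\}-(1-k_{n,t})s_n-k_{n,t}\mu\big].$$

To describe the limit, let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\psi(z)=z\Phi(z)+\phi(z)$. If $\mu-s_n$ were normal with mean $z$ and variance one, the one-period regret would be $\psi(z)$ on the safe arm and $\psi(-z)$ on the risky arm. For $k\in\{0,1\}^N$ with sum $K$, regret per unit of information would be
$$\ell_n(k,z)=\frac{(1-k_n)\psi(z)+k_n\psi(-z)}{k_0+K}.$$
This is the ratio that Bolton and Harris (2000) and Keller and Rady (2010) minimize belief by belief. Define
$$c(N,k_0)=\int_{\mathbb R}\min\Big\{\frac{\psi(z)}{k_0},\frac{\psi(-z)}{k_0+N}\Big\}dz,\qquad H(\lambda)=\int_{\mathbb R}\min_k\sum_n\lambda_n\ell_n(k,z)\,dz,$$
and
$$\mathcal X(N,k_0)=\big\{x\in\mathbb R^N:\ \lambda\cdot x\ge H(\lambda)\text{ for all }\lambda\in\mathbb R^N_+,\ \ x_n\le c(1,k_0)\text{ for all }n\big\}.$$
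This set is compact and convex, and $\mathcal X(1,k_0)=\{c(1,k_0)\}$.

Group the players into classes by their safe payoffs $s^1<s^2<\cdots$. Class $r$ has $N_r$ members and break-even parameter $\theta^r$. Put $k^r=k_0+N_1+\dots+N_{r-1}$.

**Theorem 1.** *Under the Assumption, the set $\mathcal E_\delta$ of equilibrium regret vectors is non-empty, and as $\delta\to1$,*
$$\frac{\mathcal E_\delta}{\log T}\ \longrightarrow\ \prod_r\, g(\theta^r)\,\mathcal X(N_r,k^r)$$
*in Hausdorff distance.*

**Theorem 2.** *Under the Assumption, suppose that all safe payoffs are equal. There is $\bar\delta<1$ such that, for every $\delta\ge\bar\delta$ and from every state, some equilibrium minimizes total regret exactly.*

**Corollary.** *Under the Assumption, the least total regret over all strategy profiles is asymptotic to $\sum_rN_r\,g(\theta^r)\,c(N_r,k^r)\log T$. Moreover:*

(i) *If all safe payoffs are equal, the ratio of the worst equilibrium total regret to the least total regret tends to $c(1,k_0)/c(N,k_0)$.*

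(ii) *If $s_1<\dots<s_N$, this ratio tends to one, and $R_n/\log T\to g(\theta_n)\,c(1,k_0+n-1)$ uniformly over equilibria.*

Since $\psi$ has antiderivative $[z\psi(z)+\Phi(z)]/2$, the constants are
$$c(N,k_0)=\frac12\Big[\frac{\Phi(z^*)}{k_0}+\frac{\Phi(-z^*)}{k_0+N}\Big],\qquad\text{where }\ \frac{\psi(z^*)}{\psi(-z^*)}=\frac{k_0}{k_0+N}.$$
For instance, $c(1,1)\approx0.348$ and $c(2,1)\approx0.277$.

## 2 Examples

If $h$ is the prior density of $\mu$, the scale factor is $g(\theta_n)=h(s_n)\kappa''(\theta_n)$. This is the prior density at the safe payoff times the variance of a risky payoff there. Priors need not be conjugate, but the usual conjugate priors all satisfy the Assumption.

### 2.1 Brownian payoffs, normal prior

With volatility $\sigma$ we have $\theta=\mu/\sigma^2$. The scale factor is $\sigma^2h(s_n)$.

### 2.2 Poisson payoffs, Gamma prior

Here $\theta=\log\mu$ and $g(\theta)\propto\exp(\alpha\theta-\beta e^\theta)$. For $s_n>0$ the scale factor is $s_nh(s_n)$. This example and the previous one are the continuous-prior specifications of Keller and Rady (2010). In both, $k_0$ can be any positive number.

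### 2.3 Bernoulli payoffs, Beta prior

Here $\theta$ is the log-odds of success, $g\propto\mu^\alpha(1-\mu)^\beta$, and $k_0$ is an integer. For $0<s_n<1$ the scale factor is $s_n(1-s_n)h(s_n)$.

## 3 Asymptotic Separability

Fix one of the safe payoffs, $s$. Replace $X_j$ by $Y_j=X_j-sj$, shift $\theta$, and subtract an affine function from $\kappa$. We may then assume that $s=0$, that the break-even parameter is $0$, and that $\kappa(0)=\kappa'(0)=0$. Let $\sigma^2=\kappa''(0)$ and $q=k_0+N$. The letter $C$ denotes positive constants that do not depend on $\delta$, the state or the strategies.

At a state $\pi=(j,Y)$, put
$$a=E_\pi[\mu^+],\quad b=E_\pi[\mu^-],\quad m=a-b,\quad M=\int e^{\theta Y-j\kappa(\theta)}g(\theta)\,d\theta,\quad \nu=1+j+Y^2 .$$
Thus $a$ and $b$ are the one-period regrets from the safe and the risky arm. Both are positive martingales. At the start of the game, $M=\nu=1$.

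Write $\pi^i$ for the state $i$ units of information later, and $Q_iV(\pi)=E_\pi V(\pi^i)$. Let $P_0$ and $E_0$ refer to $\theta=0$. Under any strategy profile, the law of play from $\pi$ up to a bounded stopping date $\tau$ has density $M(\pi_\tau)/M(\pi)$ with respect to $P_0$.

There are unique $\gamma>0$ and $\zeta\in\mathbb R$ such that
$$a=\gamma\,\psi(\zeta),\qquad b=\gamma\,\psi(-\zeta).$$
Where $m<0$, $\zeta$ is an increasing transformation of the incentive to experiment $a/(b-a)$ of Bolton and Harris (2000). For a player with safe payoff $s$,
$$R_n=E\sum_t\delta^t(k_0+K_t)\,\gamma_t\,\ell_n(k_t,\zeta_t).\tag{1}$$

### 3.1 Posterior estimates

**Lemma 1.** (a) *If $Y\ge0$, then $Mb\le C/\nu$ and $\min\{a,Ma\}\ge1/[C(1+j)]$. For each $\eta>0$ there is $\beta>0$ such that $b\le e^{-\beta j}$ whenever $Y\ge\eta j$ and $j$ is large. The symmetric statements hold for $Y\le0$. In particular, $Y^2=O(1+j)$ on any set of states where $\zeta$ is bounded.*

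*Now let $j\to\infty$ with $z=Y/(\sigma\sqrt j)$ bounded. Then, uniformly:*

(b) *$\zeta-z\to0$, $\ \sqrt j\,\gamma\to\sigma$, and $jM\gamma-g(0)/\phi(z)\to0$.*

(c) *$E_\pi[(m(\pi^i)-m)^2]=O(\min\{i,j\}/j^2)$ for all $i\in\mathbb J$.*

(d) *For integers $L\le j$ with $L\to\infty$, the variable $m(\pi^L)-m$, divided by $\sigma\sqrt{L/[j(j+L)]}$, converges in law to a standard normal.*

*Proof.* (a) Let $Y\ge0$. Then $Mb=\int_{\theta<0}|\kappa'|e^{\theta Y-j\kappa}g\,d\theta$. This is at most $E|\mu|$, and at most $\sup g/j$. It is also at most $C/Y^2$, because $|\kappa'|\le C|\theta|$ near zero and $e^{\theta Y}$ is exponentially small in $Y$ elsewhere. Hence $Mb\le C/\nu$.

Both $Ma$ and $a$ increase with $Y$, the latter by the monotone likelihood ratio property. At $Y=0$ we have $M\le1$, so for a small $\bar\theta>0$,
$$a\ge Ma\ge\tfrac12g(0)\int_0^{\bar\theta}\kappa'e^{-j\kappa}d\theta\ge\frac1{C(1+j)}.$$

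If $Y\ge\eta j$, integration over a small interval of positive $\theta$ on which $\kappa\le\eta\theta/2$ shows that $M$ grows exponentially in $j$. As $b\le C/M$, the exponential bound follows. Finally, if $\zeta$ is bounded then so are $a/b$ and $b/a$, and the first two bounds give $\nu=O(1+j)$.

(b) Near zero, $\kappa$ is comparable to $\theta^2$ and $|\kappa'|\le C|\theta|$. Away from zero, convexity gives $\kappa\ge|\theta|/C$, so $\theta Y\le j\kappa/2$ for large $j$. The integral of $(1+\mu^2)(1+\kappa)e^{\theta Y-j\kappa}g$ over that region is therefore exponentially small.

Substitute $u=\sigma\sqrt j\,\theta$ and use dominated convergence. This gives $\sigma\sqrt j\,M-g(0)/\phi(z)\to0$. It also shows that the posterior law of $(\sigma\sqrt j\,\theta,\ \sqrt j\,\mu/\sigma,\ j\kappa)$ approaches that of $(u,u,u^2/2)$ with $u\sim\mathcal N(z,1)$, together with all the moments used in this proof. Part (b) follows.

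(c) The left-hand side is at most $\mathrm{Var}_\pi\mu=O(1/j)$. For the other bound, let $p_\theta$ be the $P_0$-density of the next $i$ units and $\bar p$ its posterior average. Then
$$\bar p\,[m(\pi^i)-m]=E_\pi[(\mu-m)(p_\theta-\bar p)],$$
where the expectation is over $\theta$. Factor $p_\theta-\bar p$ as a difference of squares. The Cauchy–Schwarz inequality gives
$$E_\pi[(m(\pi^i)-m)^2]\le4E_\pi\big[(\mu-m)^2\,\|\sqrt{p_\theta}-\sqrt{\bar p}\,\|^2\big],$$
with the norm of $L^2(P_0)$. Any density $p$ satisfies $\|\sqrt p-1\|^2\le-E_0\log p$. The latter equals $i\kappa(\theta)$ for $p_\theta$ and is at most $iE_\pi\kappa$ for $\bar p$. We obtain the bound $8iE_\pi[(\mu-m)^2(\kappa+E_\pi\kappa)]=O(i/j^2)$.

(d) Regard $m$ as a function of real $(j,Y)$. By the moment limits in (b),
$$\partial_Ym=\mathrm{Cov}_\pi(\mu,\theta)=\frac{1+o(1)}j,\qquad \partial_jm=-\mathrm{Cov}_\pi(\mu,\kappa)=-\frac Y{j^2}+o(j^{-3/2}).$$
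The increment $\Delta$ of $Y$ over the next $L$ units is $O_P(\sqrt L)$. Comparing the derivatives of $m$ with those of $Y/j$, we find
$$m(\pi^L)-m=\frac{(\Delta-L\mu)+L(\mu-Y/j)}{j+L}+o_P(\sqrt L/j).$$
Conditionally on $\theta$, which tends to zero in probability, $(\Delta-L\mu)/\sqrt L$ is asymptotically $\mathcal N(0,\sigma^2)$ by Lyapunov's theorem. The variable $\sqrt j(\mu-Y/j)$ depends only on $\theta$ and is asymptotically $\mathcal N(0,\sigma^2)$ by (b). Adding the variances gives the claim. ∎

### 3.2 Averaging

The next lemma replaces the separability condition. It says that no strategy profile can change the weights that (1) puts on the different values of $\zeta$, to leading order.

**Lemma 2.** *Let $F$ have finitely many discontinuities and satisfy $0\le F(z)\le C\psi(-|z|)$. As $T\to\infty$,*
$$M(\pi)\,E_\pi\sum_{t:\,j_t\le J}\delta^t(k_0+K_t)\gamma_tF(\zeta_t)=g(0)\,\log^+\!\frac{\min\{J,T\}}{\nu(\pi)}\int_{\mathbb R}F+o(\log T),$$
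*uniformly over initial states $\pi$, strategy profiles and $J\in[1,\infty]$.*

*Proof.* Let $\pi=(j,Y)$. For real $i\ge j$, let $t$ be the period with $j_t\le i<j_{t+1}$, and put
$$U_i=\delta^tM_t\gamma_tF(\zeta_t)\,1_{\{j_t\le J\}}.$$
After the change of measure, the left-hand side equals $\int_j^\infty E_0U_i\,di$. Note that $i-q<j_t\le i$ and $(i-j)/q-1\le t\le(i-j)/k_0$.

Since $\gamma\psi(-|\zeta|)=\min\{a,b\}$, Lemma 1(a) gives
$$U_i\le C\delta^t/\nu_t\le C/(1+i)\tag{2}$$
on every path. By Kolmogorov's inequality, the $P_0$-probability that the process moves by $|Y|/2$ before information time $i$ is at most $4\sigma^2i/Y^2$. Hence $E_0[1/\nu_t]\le C/Y^2$ as well, and so
$$E_0U_i\le C\delta^{(i-j)/q-1}/(i+\nu).$$
Moreover, $U_i=0$ for $i\ge J+q$. The ranges $i\le\nu\log T$ and $i\ge\min\{J,T\}/\log T$ therefore contribute $O(\log\log T)$.

Between these two ranges, $\delta^t\to1$, $j/i\to0$ and $Y^2/i\to0$ uniformly. Whatever the strategies, $Y_{j_t}$ differs from $Y_{\lfloor i\rfloor}$ by at most the oscillation of the process over a fixed interval of length $q+1$. So $Y_{j_t}/(\sigma\sqrt{j_t})$ converges under $P_0$ to a standard normal $\xi$, uniformly. By Lemma 1(b), the bounded variable $iU_i$ converges in law to $g(0)F(\xi)/\phi(\xi)$, whose mean is $g(0)\int F$. Integrating against $di/i$ completes the proof. ∎

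Lemma 1(b) also shows that the expectation of the supermartingale $\min\{a,b\}$ at information time $j$ is at least of order $1/j$. Undiscounted regret is therefore infinite under every strategy profile, and the same holds in continuous time. This is why we discount and then normalize.

## 4 Efficient Benchmark and Subgame Perfect Equilibria

Until Section 4.5, there are $N\ge2$ players with the common safe payoff $0$, and $T$ is large. Write $c_N=c(N,k_0)$ and $c_1=c(1,k_0)$, so that $c_N<c_1$.

A player's payoff is $Ta$ minus her regret. Continuation regrets are bounded by the martingale $T(a+b)$. Hence Bellman equations have unique solutions among functions bounded by a multiple of $a+b$, and the one-deviation principle applies.

### 4.1 The cooperative problem

The highest average payoff satisfies
$$V^*=\max_{K\in\{0,\dots,N\}}\Big\{\frac KN\,m+\delta Q_{k_0+K}V^*\Big\}.$$
Put $v=V^*/T$, so that $m^+\le v\le a$.

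The operators $Q_i$ commute and preserve $m$. Value iteration therefore shows that $Q_iV^*\ge V^*$, that is, $V^*$ is a submartingale in information time. On the other hand, $V^*\ge\delta^lQ_{lk_0}V^*$ for every integer $l$, because the planner can wait. With $A=2\lceil q/k_0\rceil$ we obtain
$$0\le Q_iV^*-V^*\le Av\qquad(i\le q).\tag{3}$$
We can thus select a maximizer $K^*(\pi)$ that equals $N$ when $m\ge0$. It equals $0$ when $m<-NAv$.

The sum $\sum_n\ell_n(k,z)$ is monotone in $K$, so $H(1,\dots,1)=Nc_N$. Apply Lemma 2 to (1), both for an arbitrary profile and for the profile that minimizes this sum state by state. The efficient regret $R^*=Ta-V^*$ then satisfies
$$MR^*=g(0)\,c_N\log^+(T/\nu)+o(\log T)\tag{4}$$
uniformly in the state.

### 4.2 The strategic problem

For $Z>0$ let
$$c^Z=\int_{-\infty}^Z\min\Big\{\frac{\psi(z)}{k_0},\frac{\psi(-z)}{k_0+1}\Big\}dz,$$
which increases to $c_1$. Fix $Z$ with $c^Z>c_N$. Suppose that a player's opponents use the risky arm only on
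$$\mathcal U=\{\zeta>Z\}\cup\{j>T,\ m>0\}\ \subset\ \{m>0\}.$$
The value of her best reply satisfies
$$\underline V=\max_{k\in\{0,1\}}\big\{km+\delta Q_{k_0+(N-1)1_{\mathcal U}+k}\,\underline V\big\}.\tag{5}$$
Because $V^*$ is a submartingale, it satisfies (5) with $\ge$ in place of equality. Hence the gap $G=V^*-\underline V$ is non-negative, and $\delta^tG(\pi_t)$ is a supermartingale along the best reply.

By Lemma 2 with $J=T$, the regret $\underline R=Ta-\underline V$ satisfies
$$M\underline R\ge g(0)\,c^Z\log^+(T/\nu)-o(\log T)\tag{6}$$
uniformly in the state. We also note that, by Jensen's inequality,
$$E_0\log\nu(\pi^i)\le\log\nu(\pi)+C\qquad(i\le q).\tag{7}$$

Let $\varepsilon(\pi)=1/[T(1+j)]$. By Lemma 1(a), $\varepsilon/\max\{a,b\}\to0$ uniformly. Call a state *critical* if
$$|m|\le\varepsilon,\qquad\text{or}\qquad\pi\notin\mathcal U\ \text{ and }\ m\ge-NAv.$$
These are the states at which incentives are needed. At all of them, however late, the gap is worth arbitrarily many periods.

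**Lemma 3.** *As $T\to\infty$, $Q_iG/(v+\varepsilon)\to\infty$ uniformly over critical states and $0\le i\le q$.*

*Proof.* At critical states, $a/b$ and $b/a$ are bounded, so $Y^2=O(1+j)$ by Lemma 1(a). It suffices to consider a sequence of critical states, with $T\to\infty$, along which $j$ is bounded or tends to infinity.

If $j$ is bounded, then so is $\nu$. By (4), (6) and (7), $MQ_iG=E_0[(MG)(\pi^i)]\to\infty$. Meanwhile $M(v+\varepsilon)\le CM\min\{a,b\}$ stays bounded. This settles the first case.

Now let $j\to\infty$. Put
$$L=\lfloor\min\{j,T\}\rfloor,\qquad w=\sqrt L/j,\qquad p=k_0+1<q.$$
Call a state $\pi'=(j',Y')$ *nearby* if $j\le j'\le3j$ and $|Y'|\le C_1\sqrt j$, where $C_1$ is any fixed large constant.

*Step 1: $w$ is the scale of the stakes.* At any state,
$$v\le(1-\delta)\sum_t\delta^tQ_{qt}m^+.$$
Start from a nearby state $\pi'$ and stop at a state $\pi''$ within a bounded amount of information time. Optional sampling, Lemma 1(c) and Jensen's inequality give
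$$\big(E[v(\pi'')^2]\big)^{1/2}\le m(\pi')^++O(w).\tag{8}$$

At the critical state itself, $m^+=O(w)$. This follows from Lemma 1(b) if $j\le T$, and from $m\le\varepsilon\le w$ if $j>T$. Hence $v+\varepsilon=O(w)$ by (8), and then $|m|=O(w)$. It remains to prove that $Q_iG/w\to\infty$.

We also need a lower bound on $v$. From a nearby state with $m(\pi')\ge-w$, the planner can wait $\lceil L/k_0\rceil$ periods and then commit to the arm favoured by the first $L$ new units. The standard deviation in Lemma 1(d) is at least $\sigma w/4$. So the posterior mean rises by at least $2w$ with probability at least $\Phi(-8/\sigma)-o(1)$. Eventually, therefore,
$$v(\pi')\ge dw,\qquad d=\tfrac12e^{-1/k_0}\Phi(-8/\sigma).\tag{9}$$

*Step 2: the gap is large just below $m=0$.* Let $\rho=d(1-p/q)/4$. Call a nearby state *central* if $-2\rho w\le m(\pi')\le-\rho w$.

Fix an integer $l$ and follow the best reply from a central state $\pi'$. Let $\tau$ be the first period in which the state lies in $\mathcal U$, or $l$ if that comes earlier. At most $lp$ units of information arrive before $\tau$. By Lemma 1(c) and Chebyshev's inequality, $P(\tau<l)=O(1/L)$. The expected payoff collected before $\tau$ is at most $lQ_{lp}m^+=O(1/j)=o(w)$. Using $\underline V\le V^*$, the submartingale property and (8), we get
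$$\underline V(\pi')\le o(w)+\delta^lQ_{lp}V^*(\pi')+l\,E[v(\pi_\tau);\tau<l]=\delta^lQ_{lp}V^*(\pi')+o(w).$$

The planner can gather the same information in $l'=\lceil lp/q\rceil$ periods by putting everyone on the risky arm. Thus
$$V^*(\pi')\ge-2\rho lw+\delta^{l'}Q_{lp}V^*(\pi').$$
Subtracting gives $G(\pi')\ge(l-l')\delta^lv(\pi')-2\rho lw-o(w)$. By (9),
$$\liminf G(\pi')/w\ \ge\ d\,[\,l(1-p/q)-1\,]-2\rho l=2\rho l-d.$$
As $l$ is arbitrary, $G/w\to\infty$ uniformly over central states.

*Step 3: central states are reached.* Starting from $\pi^i$, follow the best reply until information time first reaches or passes $j+L$. This takes at most $\lceil L/k_0\rceil$ periods, over which the discount factor stays bounded away from zero.

Since $|m|=O(w)$, Lemma 1(d) shows that $m(\pi^L)$ lies in $[-\frac53\rho w,-\frac43\rho w]$ with probability bounded away from zero. The overshoot beyond $j+L$ is at most $q$ units, and changes $m$ by $o_P(w)$ by Lemma 1(c). Also, the stopped value of $Y/\sqrt j$ is tight. For $C_1$ large, the stopped state is therefore central with probability bounded away from zero. The supermartingale property of $\delta^tG$ and Step 2 now give $Q_iG/w\to\infty$. ∎

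### 4.3 An efficient equilibrium

Say that a profile *has a margin* if, after every history, every one-period deviation costs the deviator at least $\varepsilon(\pi)/T$. Such a profile is an equilibrium. The margin will be needed in Section 4.5.

*Proof of Theorem 2.* The case $N=1$ is trivial. For $N\ge2$ we construct a profile with a margin. It has a cooperative mode with value $V^*$ and a punishment mode with value
$$W=\min\{V^*,\underline V+\varepsilon\}.$$
Every deviation leads to the punishment mode in the next period.

*Cooperative mode.* A public lottery picks $K^*$ players uniformly at random to use the risky arm. The mode persists if nobody deviates. We check deviations after the lottery has been drawn.

- At a critical state, $|m|\le NAv+\varepsilon$. By (3), a deviation costs at least $\delta Q_iG-\varepsilon-|m|-Av$ for some $i\le q$. By Lemma 3 this exceeds $\varepsilon$.
- At a non-critical state with $m>0$, everybody uses the risky arm. A deviation costs at least $m>\varepsilon$.
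- At a non-critical state with $m<0$, we have $m<-\max\{NAv,\varepsilon\}$ and everybody uses the safe arm. A deviation costs at least $|m|-Av\ge\varepsilon/2$.

*Punishment mode.* If $W=V^*$, play switches to the cooperative mode at once. Otherwise $W=\underline V+\varepsilon$, and all players choose $k^\circ=1_{\mathcal U}$. If nobody deviates, a public lottery restores cooperation in the next period, with the probability that makes the current value equal to $W$. Such a probability exists provided that
$$k^\circ m+\delta Q_{k_0+Nk^\circ}W\ \le\ W\ \le\ k^\circ m+\delta Q_{k_0+Nk^\circ}V^* .$$

By (5), either action followed by $W$ yields at most $\underline V+\delta\varepsilon=W-\varepsilon/T$. This proves the left inequality and also the margin. The right-hand side equals $V^*$ if $\pi\in\mathcal U$ or $m<-NAv$. At all other states, which are critical, it is at least $\delta V^*=V^*-v$. By Lemma 3, this exceeds $\underline V+\varepsilon$.

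The functions $V^*$ and $W$ solve the recursions for the payoffs in the two modes, so they are those payoffs. Starting in the cooperative mode proves the theorem. ∎

### 4.4 The other equilibria

A *rule* is a step function $k:\mathbb R\to\{0,1\}^N$ with finitely many steps, equal to $(0,\dots,0)$ near $-\infty$ and to $(1,\dots,1)$ near $+\infty$. Its *loss* is the vector $x$ with $x_n=\int\ell_n(k(z),z)\,dz$.

**Lemma 4.** *Every point of $\mathcal X(N,k_0)$ is a limit of losses $x$ of rules with $\max_nx_n<c_1$. The set contains $(c_N,\dots,c_N)$ and $(c_1,\dots,c_1)$.*

*Proof.* Let $\mathcal F$ be the closure of the set of losses. Alternating between two rules on a fine partition shows that $\mathcal F$ is convex.

Next, modify a rule by letting player $n$ alone use the risky arm on an interval far to the left. The length of the interval can be chosen to add any given amount to $x_n$. All other changes vanish as the interval moves to $-\infty$, because $\psi$ is integrable there. Hence $\mathcal F+\mathbb R^N_+\subset\mathcal F$.

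Approximating a pointwise minimizer by rules gives $\inf_{\mathcal F}\lambda\cdot x=H(\lambda)$ for $\lambda\ge0$. By separation,
$$\mathcal F=\{x:\lambda\cdot x\ge H(\lambda)\text{ for all }\lambda\ge0\}.$$
The efficient cutoff rule has loss $(c_N,\dots,c_N)$, which gives the second claim. For the first, move a point of $\mathcal X(N,k_0)$ slightly towards this vector and approximate the result by a loss. ∎

Fix a rule with $\max_nx_n<c_1$ and a number $\alpha\in(0,1)$. Choose $Z$ so large that $c^Z>\max\{c_N,x_1,\dots,x_N\}$ and the rule is myopic for $|z|>Z$. Let $J=T^{1-\alpha}$.

Add an *initial mode* to the profile of Section 4.3. In this mode the players choose $k(\zeta_t)$. At the first date $\tau$ with $\nu_\tau>J$ they enter the cooperative mode. Deviations again lead to the punishment mode.

**Lemma 5.** *For large $T$ this profile has a margin. Uniformly in the state from which it starts,*
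$$MR_n=g(0)\big[(1-\alpha)x_n+\alpha c_N\big]\log T+O(\log\nu)+o(\log T).\tag{10}$$

*Proof.* Let $\nu\le J$. Bound the regret before $\tau$ by Lemma 2, and the regret from $\tau$ on by (4). This gives
$$MR_n\le g(0)\big[x_n\log(J/\nu)+\alpha c_N\log T\big]+o(\log T).\tag{11}$$

A deviator in the initial mode incurs the current regret of her action, plus at least $\delta Q_i\underline R-\varepsilon$ for some $i\le q$. By (6) and (7),
$$M\,\delta Q_i\underline R\ge g(0)\,c^Z\big[\log(J/\nu)+\alpha\log T\big]-o(\log T).$$
For large $T$ this exceeds the bound in (11). The current regret of the deviating action is $\max\{a,b\}$ if $|\zeta|>Z$, and at least $\max\{a,b\}/C$ otherwise. In both cases it exceeds $2\varepsilon$. So the profile has a margin.

If $\nu>\sqrt J$, then $\log T=O(\log\nu)$, and (10) follows from (4) and (11). If $\nu\le\sqrt J$, Kolmogorov's inequality shows that
$$j_\tau>J/\log T\qquad\text{and}\qquad\nu_\tau\le J\log T$$
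with $P_0$-probability tending to one. By (2) and (4), the exceptional event contributes $o(\log T)$. Also $\delta^\tau\to1$, since $\tau\le J/k_0+1$. Lemma 2, now with $J/\log T$ in place of $J$, and (4) show that (11) holds with equality. ∎

### 4.5 Unequal safe payoffs

We return to the general model. The quantities $a$, $b$, $\zeta$, $M$ and $\nu$ now refer to the class under discussion.

*Existence.* A discounted stochastic game with a Borel state space, finite action sets and bounded measurable payoffs has a subgame perfect equilibrium that is measurable in the initial state (Mertens and Parthasarathy, 2003; Solan, 1998). To make our payoffs bounded, divide them by the martingale $D=1+E_\pi|\mu|$ and multiply the transition law by $D(\pi')/D(\pi)$. This divides every continuation payoff by the current value of $D$, so equilibria are unchanged. Fix such an equilibrium $\Sigma^0$.

*Windows.* Let $\bar\jmath=(\log T)^2$. Choose $\eta>0$ less than half the distance between any two distinct safe payoffs. The windows
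$$\Pi_r=\{(j,X):\ j\ge\bar\jmath,\ |X-s^rj|<\eta j\}$$
are disjoint.

In any equilibrium a player's continuation regret is at most $T\min\{a,b\}$, since she can stay on one arm forever. If $j\ge\bar\jmath$ and the state is outside her own window, Lemma 1(a) gives
$$T\min\{a,b\}\le Te^{-\beta j}=o(\varepsilon/T)\tag{12}$$
uniformly. A single period on the myopically worse arm has regret $\max\{a,b\}\ge\varepsilon$, so she plays myopically.

Hence, in every equilibrium and after every history, *when the state is in $\Pi_r$, all lower classes use the risky arm and all higher classes use the safe arm*. Class $r$ then faces background information $k^r$.

*Proof of Theorem 1: outer bound.* Fix a class $r$ and $Z>0$. By Lemma 1(a), for large $T$ all states with $j\ge\bar\jmath$ and $|\zeta|\le Z$ lie in $\Pi_r$. At these states the functions $\ell_n$ in (1) are those of the static game with parameters $(N_r,k^r)$. In Lemma 2, the terms with $j_t\le\bar\jmath$ contribute $o(\log T)$. So for weights $\lambda\ge0$ on class $r$, uniformly over equilibria,
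$$\sum_n\lambda_nR_n\ge g(\theta^r)\log T\int_{-Z}^Z\min_k\sum_n\lambda_n\ell_n(k,z)\,dz-o(\log T).$$

A member of the class can also deviate to the cutoff in $\zeta$ that is optimal for a single agent with background information $k^r$. At the states just described, her $\ell_n$ is then at most $\min\{\psi(\zeta)/k^r,\psi(-\zeta)/(k^r+1)\}$. At all states it is at most $C\psi(-|\zeta|)$, with $C$ independent of $Z$. Lemma 2 yields
$$R_n\le g(\theta^r)\log T\Big[c(1,k^r)+C\int_{|z|>Z}\psi(-|z|)\,dz\Big]+o(\log T).$$

Letting $Z\to\infty$, we see that $\mathcal E_\delta/\log T$ stays bounded and that all its limit points lie in the stated product. For classes with one member, this already determines the limiting regret.

*Proof of Theorem 1: inner bound.* For each class with $N_r\ge2$, take a profile $\Sigma^r$ as in Lemma 5, for the auxiliary game with $N_r$ players and background information $k^r$. Let $\tau_0$ be the first date with $j_t\ge\bar\jmath$. From $\tau_0$ on, play proceeds as follows.

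- If the state at $\tau_0$ lies in $\Pi_r$ with $N_r\ge2$, class $r$ starts $\Sigma^r$ and everybody else plays myopically. Deviations by outsiders do not affect the mode. As soon as the state leaves $\Pi_r$, all players switch to $\Sigma^0$.
- Otherwise, all players start $\Sigma^0$ at once.

We check incentives while $\Sigma^r$ is in force. An outsider who conforms stays on one arm until the exit, and then has an equilibrium continuation. By the martingale property her regret is at most $T\min\{a,b\}$. By (12), she does not deviate.

For an insider, play coincides with that in the auxiliary game until the exit. At the exit, her continuation regrets in both games are equilibrium regrets and obey (12). At information time $j$, her regrets in the two games thus differ by at most $Te^{-\beta j}$, whether or not she deviates once. The margin $\varepsilon/T$ exceeds twice this amount, so she conforms as well.

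There are at most $\lceil\bar\jmath/k_0\rceil$ periods before $\tau_0$. We complete the profile by backward induction, selecting stage equilibria measurably. The result is an equilibrium.

Consider a player in a class with $N_r\ge2$. Her continuation regret at $\tau_0$ is within $o(1)$ of her regret under $\Sigma^r$ from the same state. We have just seen this inside $\Pi_r$, and outside $\Pi_r$ both regrets obey (12). Whatever is played before $\tau_0$, we have $\delta^{\tau_0}\to1$ and $E_0\log\nu_{\tau_0}=O(\log\bar\jmath)$. By (10) and the change of measure, her expected discounted regret from $\tau_0$ on is
$$g(\theta^r)\big[(1-\alpha)x_n+\alpha\,c(N_r,k^r)\big]\log T+o(\log T).\tag{13}$$
Her regret before $\tau_0$ is non-negative. By Lemma 2 she can hold it to $o(\log T)$ by playing myopically. Her equilibrium regret is therefore also given by (13).

By Lemma 4, and with $\alpha$ small, these equilibria approximate every point of the product. The product is compact, so convergence in Hausdorff distance follows. ∎

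*Proof of the Corollary.* Take any strategy profile and fix $Z$. For each class $r$, consider the states with $j\ge\bar\jmath$ and $|\zeta|\le Z$. For large $T$ these sets are disjoint across classes. On the set for class $r$, the posterior mean of $\mu$ tends to $s^r$ and $\gamma$ tends to zero, uniformly.

If all outsiders play myopically at such a state, total current regret is at least
$$(k_0+K)\,\gamma\,N_r\min\Big\{\frac{\psi(\zeta)}{k^r},\frac{\psi(-\zeta)}{k^r+N_r}\Big\}.$$
If some outsider does not, her regret alone is at least $\eta$, which is larger still. Apply Lemma 2, sum over classes and let $Z\to\infty$. Total regret is then at least $\sum_rN_rg(\theta^r)c(N_r,k^r)\log T-o(\log T)$.

By Theorem 1 and Lemma 4, equilibria attain this bound to leading order. Statements (i) and (ii) follow from the same two results. ∎

## 5 Concluding Remarks

In the class of models studied here, the static game that yields the Markov strategies of Keller and Rady also yields the limiting regrets of all subgame perfect equilibria. It has only to be evaluated at normal beliefs and integrated against Lebesgue measure.

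Keller and Rady (2010) suggest replacing continuous priors by discrete approximations. For the regrets of patient players, the two behave differently. With a finite prior, Keller and Rady (2020) show that undiscounted equilibrium regret is bounded. With our continuous priors it diverges, and the divergent term is the one that is insensitive to the details of the model.

Theorem 2 is exact, but Theorem 1 and the Corollary are statements to leading order. With distinct safe payoffs, the equilibrium efficiency loss is $o(\log T)$ and need not vanish. The convergence is not claimed to be uniform as two safe payoffs approach each other. Our proofs use background information, a single risky arm and a scalar parameter, and they do not identify which points of the limit set are attained by Markov equilibria of the discrete-time game.
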